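# Measuring the Instability of Weighted Nearest Neighbor Classifiers Without Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification instability (CIS) is the probability that classifiers trained on two independent samples disagree. Its definition calls for a replication of the study, whereas an analyst usually has one sample. We ask how well the CIS of a weighted nearest neighbor classifier can be estimated from its own training data, with no smoothness assumption. For a broad family of weights on $k$ of the $n$ observations, the minimax error is $(k/n)^{1/4}$ up to logarithmic factors. In particular, it is $n^{-d/(4d+16)}$ for the stabilized nearest neighbor (SNN) classifier in every dimension $d$, when the class probabilities are bounded away from zero and one. A modification of SNN with the same first-order regret and CIS has this rate without that condition. For the CIS at another training size $m\ge n/2$, the exponent $1/4$ becomes $n/(4m)$. The optimal estimator is a bootstrap whose resampling probabilities are complex numbers.

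## 1 Introduction

A classifier that changes many of its predictions when a study is repeated is hard to trust, even if it is accurate. Sun, Qiao and Cheng (2016) quantified this by the classification instability (CIS). They derived its asymptotic form for weighted nearest neighbor (WNN) classifiers and used it to construct the SNN classifier. To report CIS, or to tune by it, they trained two classifiers on disjoint parts of the data. This measures the instability of a classifier built from at most half of the sample, which can be very different from that of the classifier in use. We ask whether the latter can be measured at all, and how accurately.

### 1.1 Estimating Stability

Later work on CIS gives expansions and upper bounds for distributed, interpolating and fixed-$k$ nearest neighbor rules (Qiao et al., 2019; Xing et al., 2019; Ryu and Kim, 2022). Hopkins et al. (2025) and Chakraborty et al. (2026) study the cost of enforcing other forms of stability. To our knowledge, the minimax estimation of CIS has not been considered.

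The available evidence points in both directions. The error of a nearest neighbor rule can be estimated by leave-one-out to within $O\{(k/n)^{1/2}\}$ for every distribution (Rogers and Wagner, 1978). On the other hand, Kim and Barber (2021) showed that a black-box test of algorithmic stability at the available sample size has almost no power. Unbiased estimation of the variance of a learning procedure is also generally confined to training sizes of at most $n/2$ (Fuchs et al., 2013).

The closest work in method concerns unseen species. Good and Toulmin (1956) extrapolated to a larger sample by a signed combination of counts. Orlitsky et al. (2016) extended the range by smoothing, and Polyanskiy and Wu (2019) found the minimax exponent by complex analysis. We borrow their use of analytic continuation. Their functionals are sums over independent counts, whereas a WNN vote depends on the ranks and labels of all $k$ neighbors jointly.

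### 1.2 Overview

We resample the data with complex probabilities, chosen so that one sample imitates two independent ones. The total variation of such a resampling scheme grows exponentially with the number of neighbors, so the usual bounds are useless. Our main observation is that the Fourier transform of the two resampled votes evolves by a product of contractions on $\ell^2(\mathbb Z^2)$, whatever the weights and labels are. This leads to the rate $(k/n)^{1/4}$. A matching lower bound holds even when the distribution of the features is known.

Section 2 states the problem and Section 3 constructs the estimator. Section 4 gives the rates, Section 5 compares them with data splitting, and Section 6 concludes. The proofs are in the appendices.

## 2 Classification Instability

Let $(X,Y)\in\mathbb R^d\times\{1,2\}$ have distribution $P$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. Let $\mathcal P$ contain all $P$ under which $X$ has a Lebesgue density. For a fixed $\eta_0\in(0,1/2)$, let $\mathcal P_0\subset\mathcal P$ contain those with $\eta_0\le\eta\le1-\eta_0$.

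**Definition 1.** (Sun et al., 2016) Let $\widehat\phi_1,\widehat\phi_2$ be trained by the same procedure on independent samples of size $m$. For an independent $X$, define $\mathrm{CIS}_m(P)=\mathbb P\{\widehat\phi_1(X)\ne\widehat\phi_2(X)\}$.

Writing $p_m(x)=\mathbb P\{\widehat\phi_1(x)=1\}$, we have
$$\mathrm{CIS}_m(P)=2\,\mathbb E[p_m(X)\{1-p_m(X)\}]=\tfrac12-2\,\mathbb E\{p_m(X)-\tfrac12\}^2. \tag{1}$$

**Definition 2.** (Minimax Error) For a class $\mathcal Q$ of distributions, define
$$\mathcal E(\mathcal Q)=\inf_{\widehat C}\ \sup_{P\in\mathcal Q}\ \mathbb E|\widehat C-\mathrm{CIS}_m(P)|,$$
where $\widehat C$ is computed from one sample of size $n$.

The main case is $m=n$. We fix a constant $A\ge1$ and allow $b=m/n\in[1/2,A]$. For a classifier using $k\le n/2$ neighbors, put
$$M=n/k,\qquad L=\log n,\qquad \rho=M^{-1/(4b)}.$$
Throughout, $n$ is sufficiently large. Positive constants $c,C$ depend only on $d$ and the other fixed parameters. The symbol $\Lambda$ stands for $L^C$, where $C$ may change between occurrences.

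## 3 Complex Bootstrap Estimator

### 3.1 Review of WNN and SNN

Let $w_1,\dots,w_k\ge0$ sum to one, and set $w_i=0$ for $i>k$. Let $y_i$ indicate that the $i$th nearest neighbor of $x$ has class 1. The WNN classifier predicts class 1 when the score $S=\sum_iw_iy_i$ is at least $1/2$. Equal weights give the $k$-nearest neighbor ($k$NN) classifier. SNN uses
$$w_i^*=\frac1k\Big(1+\frac d2-\frac{d\,\alpha_i}{2k^{2/d}}\Big),\qquad \alpha_i=i^{1+2/d}-(i-1)^{1+2/d},\qquad i\le k, \tag{2}$$
with $k\asymp n^{4/(d+4)}$ for a fixed tuning parameter. It includes the optimal weighted classifier of Samworth (2012).

We call the weights *regular* if they are nonincreasing, $w_1\le A/k$, and $w_{\lceil2k/3\rceil}\ge1/(Ak)$. The $k$NN and SNN weights are regular for a suitable $A$.

### 3.2 Resampling with Complex Probabilities

We form two replicates of the neighbors of $x$. The $j$th neighbor receives $\xi_{j1}$ copies in the first replicate and $\xi_{j2}$ in the second. Put $s_j=\xi_1+\dots+\xi_j\in\mathbb Z_+^2$ and $W(s)=\sum_{i\le s}w_i$. After $t$ neighbors, the two scores are
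$$S_l=\sum_{j\le t}y_j\{W(s_{jl})-W(s_{j-1,l})\},\qquad l=1,2.$$
For $B>0$ and $z\in\mathbb C$, let $\nu$ be the complex measure on $\mathbb Z_+^2$ with generating function $\psi\{(\zeta_1+\zeta_2)/2\}$, where
$$\psi(\zeta)=1-\frac{2b}{B}\cdot\frac{1-\zeta}{1+2bz(1-\zeta)}. \tag{3}$$
For $\omega\in\mathbb R^2$, define
$$\chi_t(y;B,z,\omega)=\sum_{\xi_1,\dots,\xi_t}\nu(\xi_1)\cdots\nu(\xi_t)\,e^{i\omega_1S_1+i\omega_2S_2}.$$

Let $\mathcal R$ be the rectangle
$$\frac1L\le\operatorname{Re}z+\frac1{4b}\le\frac12+\frac1L,\qquad|\operatorname{Im}z|\le L,$$
and let $\Gamma$ be its right side, oriented upward. Call $(B,z)$ *admissible* if $B=L$ and $z\in\mathcal R$, or if $B=1$ and $z\in\Gamma$. Let $\varphi_x$ be the characteristic function of the score at $x$ for a Poisson sample of intensity $mP$.

**Proposition 1.** (Invariance) Apply $\chi$ to all points of a Poisson sample of intensity $BnP$, ordered by distance from $x$. Its expectation $F_x(z;\omega)$ does not depend on the admissible value of $B$ and is analytic on $\mathcal R$. Moreover, $F_x(0;\omega)=\varphi_x(\omega_1)\varphi_x(\omega_2)$.

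Thus $z=0$ corresponds to a true replication, while the values on $\Gamma$ are accessible with $B=1$, that is, from the data at hand.

**Proposition 2.** (Boundedness) There is a constant $C_0\ge2$ such that the following holds if $N=\lceil L^{C_0}k\rceil\le n/8$. For all admissible $(B,z)$, all label sequences and all $\omega$,
$$|\chi_t|\le\Lambda n\quad(t\le N),\qquad|\chi_t-\chi_N|\le n^{-10}\quad(t\ge N),\qquad|\chi_N|\le\Lambda K(\omega).$$
Here we may take

(a) $K(\omega)=(k/k_0)^{1/2}$ if $w_1=\dots=w_{k_0}$ with $1\le k_0\le k$;

(b) $K(\omega)=(1+w_1k^{1/2}|\omega|)^2$ if the weights are nonincreasing.

### 3.3 The Estimator

*Algorithm 1:*

*Step 1.* Choose a finite complex measure $\tau$ such that $\int e^{i\omega s}\tau(d\omega)$ represents or approximates $\sigma(s)=\mathbb 1\{s\ge1/2\}-1/2$. Two explicit choices are given in Appendix A.V.

*Step 2.* For $y\in\{0,1\}^N$, define
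$$g(y)=\operatorname{Re}\frac1{2\pi i}\int_\Gamma\iint\chi_N(y;1,z,\omega)\,\tau(d\omega_1)\tau(d\omega_2)\,M^ze^{z^2}\frac{dz}z.$$

*Step 3.* For each $i$, evaluate $g$ at the labels of the $N$ nearest neighbors of $X_i$ among the other observations. Let $\bar g$ be the average over $i$, and output $\widehat C=1/2-2\bar g$.

The exponent can be read from $\mathcal R$. The function of interest is bounded on the left side and can be estimated to within about $M^{-1/2}$ on the right side. The origin lies about a fraction $1/(2b)$ of the way across, so interpolation gives $M^{-1/(4b)}$.

## 4 Theoretical Properties

### 4.1 A Sharp Rate for Estimating CIS

The first bound holds on all of $\mathcal P$ and does not require monotone weights.

**Theorem 1.** (Upper Bound) Suppose that the weights are proportional to nonnegative integers with sum at most $2^\ell$, where $\ell\ge1$, and that $w_1=\dots=w_{k_0}$. Then
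$$\mathcal E(\mathcal P)\le\Lambda\,\ell^2(k/k_0)^{1/2}\rho.$$

One can always take $k_0=1$. Hence the error at $m=n$ is at most $n^{-1/4+o(1)}$ for arbitrary weights with $k\ell=n^{o(1)}$. With noisy labels, neither finite precision nor equal leading weights is needed.

**Theorem 2.** (Upper Bound under Label Noise) For regular weights,
$$\mathcal E(\mathcal P_0)\le\Lambda(\rho+k^{-1/2}).$$
For the weights (2) with $d\ge3$ and $k\ge n^\delta$, where $\delta>0$ is fixed, the term $k^{-1/2}$ can be omitted.

The next theorem shows that $\rho$ cannot be improved by any estimator.

**Theorem 3.** (Lower Bound) For regular weights with $L^{50}\le k\le n/24$,
$$\mathcal E(\mathcal P)\ge\mathcal E(\mathcal P_0)\ge\rho/\Lambda.$$
This remains true if the distribution of $X$ is known.

### 4.2 Optimal Rates for SNN

**Corollary 1.** For SNN with a fixed tuning parameter and any $d\ge1$,
$$\Lambda^{-1}n^{-d/\{4b(d+4)\}}\le\mathcal E(\mathcal P_0)\le\Lambda\,n^{-d/\{4b(d+4)\}}.$$
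For $k$NN with $L^{50}\le k\le n/24$, we have $\rho/\Lambda\le\mathcal E(\mathcal P)\le\Lambda\rho$.

A small change to SNN removes the noise condition. Put $k_0=\lceil k/L\rceil$, and let *flat-top SNN* have weights proportional to $\lceil n^2w^*_{\max(i,k_0)}\rceil$ for $i\le k$.

**Corollary 2.** For flat-top SNN, the bounds for SNN in Corollary 1 hold with $\mathcal P$ in place of $\mathcal P_0$. Under Assumptions (A1)–(A4) of Sun et al. (2016), the ratios of its regret and its CIS to those of SNN tend to one.

## 5 Comparison with Data Splitting

Splitting the sample into halves, with the weights unchanged, estimates $\mathrm{CIS}_{n/2}$. This can miss the instability entirely.

Consider $k$NN with $k\to\infty$ and $k/n\to0$. Let $P$ consist of well-separated pairs of tight clusters. In each pair, the first cluster has mass $3k/(2n)$ and $\eta=1/2$, and the second has mass $3k/n$ and $\eta=1/4$. With $n$ training points, a query in a first cluster finds all its neighbors there, and its prediction is asymptotically a fair coin. With $n/2$ points, about a quarter of its neighbors come from the second cluster, and its score concentrates at $7/16$. Queries in second clusters are stable in both cases. Therefore
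$$\mathrm{CIS}_n\to1/6,\qquad\mathrm{CIS}_{n/2}\to0.$$

Our theorems also show what is gained by changing the target in this way. The rate is $(k/n)^{1/2}$ at $m=n/2$, and it is polynomially slower at every larger fixed ratio $m/n$. At $m=n$ it is the square root of the leave-one-out bound for the classification error.

## 6 Conclusion

The instability of a WNN classifier can be measured without repeating the study. For the classifiers in Corollaries 1 and 2, the price is exactly one half of the exponent: $(k/n)^{1/4}$ in place of the $(k/n)^{1/2}$ available with a second sample.

Several points remain open. We have not determined the rate for unmodified SNN over all of $\mathcal P$, or whether the factor $(k/k_0)^{1/2}$ in Theorem 1 is necessary. Our bounds concern worst-case absolute error, and faster rates may hold for smooth $\eta$. Finally, we have not optimized the logarithmic factors or studied Algorithm 1 numerically.

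## Appendices

### A.I A Lemma on the Resampling Measure

Put $\mu=b/B$. For $a\in\mathbb C^2$, let $\widehat\nu(a)=\sum_\xi\nu(\xi)e^{ia\cdot\xi}$ and $G(a)=e^{-i\mu(a_1+a_2)}\widehat\nu(a)$.

**Lemma A.1.** For admissible $(B,z)$, we have $|\nu(\xi)|\le\Lambda e^{-|\xi|/\Lambda}$, and $|\nabla G(a)|\le\Lambda|a|$ whenever $|\operatorname{Im}a|\le1/\Lambda$. For $a\in[-\pi,\pi]^2$ and $\beta\in\mathbb R^2$ with $|\beta|\le1/\Lambda$,
$$|G(a+i\beta)|\le\exp(-|a|^2/\Lambda+\Lambda|\beta|^2). \tag{A.1}$$

*Proof.* Write $\psi=1-1/D$, where $D=B[z+\{2b(1-\zeta)\}^{-1}]$. For $|\zeta|\le1$ and $\zeta\ne1$, admissibility gives
$$2\operatorname{Re}D-1=2B\Big(\operatorname{Re}z+\frac1{4b}\Big)-1+\frac B{2b}\frac{1-|\zeta|^2}{|1-\zeta|^2}\ \ge\ \frac1L+\frac B{2b}\frac{1-|\zeta|^2}{|1-\zeta|^2}.$$
Also $|(1-\zeta)D|\le\Lambda$. Therefore
$$1-|\psi|^2=\frac{2\operatorname{Re}D-1}{|D|^2}\ge\frac{|1-\zeta|^2+1-|\zeta|^2}{\Lambda}=\frac{2-2\operatorname{Re}\zeta}\Lambda.$$
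Taking $\zeta=(e^{ia_1}+e^{ia_2})/2$ gives $|G(a)|\le1-|a|^2/\Lambda$ on $[-\pi,\pi]^2$.

Since $|D|\ge1/2$, the denominator $1+2bz(1-\zeta)$ has modulus at least $b|1-\zeta|/B$. Its modulus is also at least $1-2b|z||1-\zeta|$, and hence at least $1/\Lambda$ on the closed unit disc. Thus $\psi$ is analytic and bounded by $\Lambda$ on $|\zeta|\le1+1/\Lambda$.

Cauchy's estimates give the bound on $\nu$. They also bound the second derivatives of $G$ by $\Lambda$ on a strip $|\operatorname{Im}a|\le1/\Lambda$. As $\psi(1)=1$ and $\psi'(1)=2\mu$, we have $\nabla G(0)=0$, which proves the gradient bound. Finally,
$$|G(a+i\beta)|\le1-|a|^2/\Lambda+\Lambda|\beta|(|a|+|\beta|),$$
and the arithmetic–geometric mean inequality gives (A.1). ∎

### A.II Proof of Proposition 1

Let $\nu_+$ be the restriction of $\nu$ to nonzero multiplicities. Points with multiplicity $(0,0)$ do not affect the scores. Summing over their number gives
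$$F_x(z;\omega)=e^{-Bn\{1-\nu(0)\}}\sum_{l\ge0}\frac{(Bn)^l}{l!}\int e^{i\omega_1S_1+i\omega_2S_2}\,d(P\otimes\nu_+)^{\otimes l}.$$
By Lemma A.1 the series converges absolutely and uniformly, so it is analytic in $z$. By (3), neither $B\nu_+$ nor $B\{1-\nu(0)\}$ depends on $B$.

At $z=0$ and $B=L$, each point is sent to the first replicate with probability $b/L$, sent to the second with the same probability, and otherwise discarded. This produces two independent Poisson samples of intensity $mP$. ∎

### A.III Proof of Proposition 2

Let $T$ be convolution with $\nu$ on $\ell^2(\mathbb Z^2)$, and put $V(s)=\omega_1W(s_1)+\omega_2W(s_2)$. Define
$$U_t=\begin{cases}T,&y_t=0,\\ e^{iV}Te^{-iV},&y_t=1,\end{cases}\qquad u_t=U_t\cdots U_1\delta_0.$$
Expanding the product shows that $\chi_t=\sum_su_t(s)$. By (A.1), every $U_t$ is a contraction.

*Step 1: Localization.* We use the exponential weights of Davies (1987). Multiplication by $e^{\beta\cdot s}$ commutes with $e^{iV}$, so (A.1) gives
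$$\|e^{\beta\cdot(s-\mu t\mathbf 1)}u_t\|_2\le e^{\Lambda|\beta|^2t},\qquad\mathbf 1=(1,1).$$
Taking $\beta$ along each coordinate axis and optimizing yields
$$\big\|u_t\,\mathbb 1\{|s-\mu t\mathbf 1|_\infty\ge r\}\big\|_2\le4\exp\{-\min(r^2/t,r)/\Lambda\}. \tag{A.2}$$
Now sum over shells, using the Cauchy–Schwarz inequality on each. For $t\le n$, the $\ell^1$ norm of $u_t$ outside a box of side $\Lambda\sqrt{t+1}$ centered at $\mu t\mathbf 1$ is at most $n^{-20}$. Consequently,
$$|\chi_t|\le\Lambda\sqrt{t+1}\,\|u_t\|_2+n^{-20}. \tag{A.3}$$
This proves the first assertion.

If both coordinates of $s$ are at least $k$, then $V(s+\xi)=V(s)$ for all $\xi\in\mathbb Z_+^2$. Since $\nu$ has total mass one,
$$|\chi_{t+1}-\chi_t|\le(1+\|\nu\|_1)\sum_{\min(s_1,s_2)<k}|u_t(s)|.$$
For $t\ge2k/\mu$, (A.2) bounds the right side by $\Lambda e^{-t/\Lambda}$. Recall that $\mu\ge1/(2L)$. Choosing $C_0$ large and summing over $t\ge N$ proves the second assertion.

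By (A.3), it remains to show that $\|u_N\|_2\le\Lambda k^{-1/2}K(\omega)$.

*Step 2: Case (a).* Put $t_0=\lfloor k_0/(2\mu)\rfloor\le N$. Let $u_t^0$ be defined as $u_t$ is, with $V(s)$ replaced by $w_1\omega\cdot s$. Its Fourier transform is a product of $t$ factors, each equal to $\widehat\nu(a)$ or $\widehat\nu(a+w_1\omega)$. One of these occurs at least $t/2$ times, so Plancherel's identity and (A.1) give $\|u_t^0\|_2\le\Lambda(t+1)^{-1/2}$.

Multiplicities are nonnegative, so $u_{t_0}=u^0_{t_0}$ on $[0,k_0]^2$. Outside this square, (A.2) bounds the norm of $u_{t_0}$ by $4e^{-k_0/\Lambda}$. Hence
$$\|u_N\|_2\le\|u_{t_0}\|_2\le\Lambda k_0^{-1/2}.$$

*Step 3: Case (b).* We compare $u_t$ with $f_t=T^t\delta_0$. By (A.1),
$$\|f_t\|_2\le\Lambda(t+1)^{-1/2},\qquad\big\||a|\widehat f_t\big\|_2\le\Lambda(t+1)^{-1}.$$
Let $I_t$ contain the positive integers within $\Lambda\sqrt{t+1}$ of $\mu t$. Take this window wide enough to cover the box of Step 1 followed by one jump, apart from jumps of total $|\nu|$-mass $n^{-20}$. Let $o_t$ be the oscillation of the weights on $I_t$. Fix $i\in I_t$, and put $e=w_i\omega$ and $\theta=w_1|\omega|$.

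Suppose $y_{t+1}=1$. For these positions and jumps,
$$|V(s+\xi)-V(s)-e\cdot\xi|\le2|\omega|\,o_t|\xi|.$$
Let $T_e$ be the operator with Fourier multiplier $\widehat\nu(a+e)$. Young's inequality gives
$$\|U_{t+1}f_t-T_ef_t\|_2\le\Lambda|\omega|\,o_t\|f_t\|_2+n^{-10}.$$
The multiplier of $T_e$ differs from that of $\exp\{i\mu(e_1+e_2)\}T$ in modulus by
$$|G(a+e)-G(a)|\le\Lambda\theta(|a|+\theta).$$
Thus there is a scalar $c_t$ of modulus one such that
$$\|U_{t+1}f_t-c_tf_{t+1}\|_2\le\Lambda\Big\{\frac{|\omega|o_t+\theta^2}{\sqrt{t+1}}+\frac\theta{t+1}\Big\}+n^{-10}. \tag{A.4}$$
If $y_{t+1}=0$, the left side vanishes with $c_t=1$.

For a fixed $i$, the condition $i\in I_t$ confines $\sqrt{t+1}$ to an interval of length $\Lambda$. Since the weights are nonincreasing,
$$\sum_t\frac{o_t}{\sqrt{t+1}}\le\sum_i(w_i-w_{i+1})\sum_{t:\,i\in I_t}\frac1{\sqrt{t+1}}\le\Lambda w_1.$$
Because the $U_t$ are contractions, the errors in (A.4) accumulate at most additively. We obtain
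$$\|u_N\|_2\le\|f_N\|_2+\Lambda(\theta+\theta^2\sqrt k)+n^{-9}\le\Lambda k^{-1/2}(1+\theta\sqrt k)^2.\qquad∎$$

### A.IV A Lemma on Local Averages

**Lemma A.2.** Let $P\in\mathcal P$, $\max(k,L^2)\le N\le n/8$ and $g:\{0,1\}^N\to[-1,1]$. Define $\bar g$ as in Algorithm 1. Let $\gamma(x)$ be the expectation of $g$ at the $N$ nearest neighbors of $x$ in a Poisson sample of intensity $nP$, with value zero if there are too few points. Then
$$\mathbb E\{\bar g-\mathbb E\gamma(X)\}^2\le CN/n.$$
Also, $p_m(x)$ differs by at most $CN/n$ from its analogue for a Poisson sample of intensity $mP$.

*Proof.* Put $q=4N/n$. Let $B_x$ be the smallest closed ball centered at $x$ with probability $q$, and let $r(x)$ be its radius. We first show that
$$\mathbb P(B_{X_1}\cap B_{X_2}\ne\emptyset)\le Cq, \tag{A.5}$$
by a variant of the cone argument of Stone (1977). By symmetry, it suffices to bound the mass of
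$$H_x=\{x':r(x')\ge r(x),\ |x-x'|\le r(x)+r(x')\}.$$

Cover the ball of radius $4r(x)$ about $x$ by $C$ sets of diameter at most $r(x)$. If one of these sets contains some $x'\in H_x$, it lies in $B_{x'}$ and has mass at most $q$.

Cover the exterior by $C$ cones with apex $x$, within each of which all angles have cosine at least $7/8$. Suppose $x',x''\in H_x$ lie in one cone, at distances $a\ge a'\ge4r(x)$ from $x$. Then
$$|x'-x''|^2\le a^2-\tfrac34aa'\le\{a-r(x)\}^2\le r(x')^2,$$
so $x''\in B_{x'}$. Letting $a$ approach its supremum shows that each cone contributes at most $q$. This proves (A.5).

Except with probability $e^{-cN}\le1/n$, the required neighbors of $x$ lie in $B_x$. The total variation distance between $\mathrm{Bin}(j,q)$ and $\mathrm{Poisson}(jq)$ is at most $q$ (Barbour and Hall, 1984). Consequently, on one or two such balls, a sample of size $n-1$ or $n-2$ is within total variation $Cq$ of a Poisson sample of intensity $nP$. The same comparison at size $m$ proves the assertion about $p_m$.

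Poisson samples on disjoint balls are independent. Writing $g_i$ for the $i$th term of $\bar g$ and using (A.5), we get
$$\mathbb Eg_1=\mathbb E\gamma(X)+O(q),\qquad\mathbb E(g_1g_2)=\{\mathbb E\gamma(X)\}^2+O(q).$$
Expanding the square completes the proof. ∎

### A.V Proofs of Theorems 1 and 2

If $N>n/8$, then $\rho\ge1/\Lambda$ and both theorems are trivial. Assume otherwise, and put
$$F(z)=\iint\mathbb EF_X(z;\omega)\,\tau(d\omega_1)\tau(d\omega_2),\qquad K_\tau=\iint K(\omega)\,|\tau|(d\omega_1)|\tau|(d\omega_2).$$
The Poisson samples in Proposition 1 have fewer than $N$ points with probability at most $e^{-cn}$. Proposition 2 therefore gives $|F|\le\Lambda K_\tau$ on $\mathcal R$. By Cauchy's formula,
$$F(0)=\frac1{2\pi i}\oint_{\partial\mathcal R}F(z)M^ze^{z^2}\frac{dz}z.$$
On the contour, $|z|\ge1/L$. On the left side, $|M^z|\le e\rho$, and on the horizontal sides, $|e^{z^2}|\le Ce^{-L^2}$. These three sides contribute at most $\Lambda K_\tau\rho$.

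On $\Gamma$ we have $|M^z|\le eM^{1/2}\rho$, so $|g|\le\Lambda K_\tau M^{1/2}\rho$. By Propositions 1 and 2 with $B=1$, the real part of the integral over $\Gamma$ equals $\mathbb E\gamma(X)$ up to $\Lambda K_\tau n^{-9}$. Lemma A.2 now gives
$$\mathbb E\Big|\bar g-\operatorname{Re}\mathbb E\Big(\int\varphi_X\,d\tau\Big)^2\Big|\le\Lambda K_\tau\rho. \tag{A.6}$$
By (1) and Lemma A.2, replacing $\mathrm{CIS}_m$ by its Poisson version costs at most $CN/n\le\Lambda\rho$. It remains to choose $\tau$ so that $\int\varphi_x\,d\tau$ is close to $\mathbb E\sigma(S)$, where $S$ is the Poisson score at $x$.

*Theorem 1.* Let $Q\le2^\ell$ be the sum of the integer weights. Then $QS\in\{0,\dots,Q\}$. The indicator of an interval in the cyclic group of order $Q+1$ has Fourier coefficients with $\ell^1$ norm $O\{\log(Q+1)\}$. This gives an exact representation $\sigma(S)=\int e^{i\omega S}\tau(d\omega)$ with $\|\tau\|\le C\ell$. Apply (A.6) with Proposition 2(a).

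*Theorem 2.* We may assume $k\ge A^2L^2$. Take
$$\tau(d\omega)=\frac{e^{-i\omega/2}}{2\pi i\omega}\,\mathbb 1\{n^{-1}\le|\omega|\le L\sqrt k\}\,d\omega.$$
Proposition 2(b) gives $K_\tau\le\Lambda$. Conditional on the features, the labels are independent, so for $P\in\mathcal P_0$,
$$|\varphi_x(\omega)|\le\exp\Big\{-c\sum_i\sin^2(\omega w_i/2)\Big\}+e^{-cn}. \tag{A.7}$$
Put $U=\pi k/A$. For $|\omega|\le U$, the sum in (A.7) is at least $c\omega^2/k$. In particular, $\int_{-U}^U|\varphi_x|\le C\sqrt k$. The concentration inequality of Esseen (1966) states that
$$\sup_s\mathbb P(|S-s|\le1/U)\le\frac CU\int_{-U}^U|\varphi_x|.$$
We also have
$$\Big|\sigma(s)-\frac1\pi\int_0^U\frac{\sin\{\omega(s-1/2)\}}\omega\,d\omega\Big|\le C\min\Big(1,\frac1{U|s-1/2|}\Big).$$
Summing over intervals of length $1/U$ in $[0,1]$ bounds the expectation of the right side by $CL\sqrt k/U$. Frequencies below $1/n$ contribute at most $1/n$. By (A.7), so do those between $L\sqrt k$ and $U$. Hence
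$$\Big|\mathbb E\sigma(S)-\int\varphi_x\,d\tau\Big|\le CL\sqrt k/U+C/n. \tag{A.8}$$
Together with (A.6), this proves the first assertion.

For the second, we show that the sum in (A.7) is at least $ck$ whenever $\pi k/A\le|\omega|\le n^2$. Then (A.8) holds with $U=n^2$, which finishes the proof.

Fix $j=\lceil4/\delta\rceil$. Because $2/d$ is not an integer, the $j$th derivative of (2), as a function of real $i\in[k/2,k]$, has magnitude of exact order $k^{-1-j}$. Put $r=\lfloor c_1k(k/|\omega|)^{1/j}\rfloor$ with $c_1$ small, so that $1\le r\le k/(4j)$. For each $i\in[k/2,3k/4]$, the $j$th difference of $\omega w_i^*$ with step $r$ has modulus in $[c,1]$. Thus one of $\omega w^*_i,\omega w^*_{i+r},\dots,\omega w^*_{i+jr}$ is at distance at least $c2^{-j}$ from $2\pi\mathbb Z$. Each index arises from at most $j+1$ values of $i$, which proves the claim. ∎

### A.VI Proof of Theorem 3

Put $\varepsilon=L^{-20}$, $R=L^4$, $J=\lceil1/\varepsilon\rceil+1$ and $v_i=w_i/\|w\|_2$. Then $v_1\le A/\sqrt k\le AL^{-25}$. In this proof, labels are coded as $y_i=\pm1$, so class 1 is predicted when $Z=\sum_iv_iy_i\ge0$.

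*Step 1: Construction.* A *cell* consists of uniformly filled balls of radius $1/(10J)$, centered on the first coordinate axis.

- There are $J$ *pieces*, each of mass $\varepsilon k/m$. Piece 1 is centered at $0$, and piece $j\ge2$ at $(-1)^j(10+j/J)$. On piece $j$ we set $\eta=(1+\vartheta\bar v_j)/2$, where $\bar v_j=v_{\lceil j\varepsilon k\rceil}$ and $\vartheta\in[-R,R]$.
- There are two *guards* at $\pm12$, each of mass $2k/m$, with $\eta=\eta_0$.

Take $M'=\lfloor m/(12k)\rfloor$ cells, spaced 100 apart, with parameters $\vartheta_1,\dots,\vartheta_{M'}$. Put the remaining mass, which is at least $1/2$, on a distant ball with $\eta=\eta_0$. These distributions belong to $\mathcal P_0$ and share the same distribution of $X$.

Consider a training sample of size $m$. With probability $1-O(e^{-ck})$, a query in a piece $j\ge2$ has at most $0.6k$ neighbors in pieces, and its other neighbors lie in a guard. By regularity, the guard then carries weight at least $1/(15A)$. Hoeffding's inequality shows that class 2 is predicted with probability $1-O(e^{-ck})$. The same is true for queries in guards and in the distant ball.

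A query in piece 1 meets the pieces in the order $1,\dots,J$. Except with probability $n^{-10}$, the number of training points in pieces $1,\dots,j$ is within $\varepsilon k/2$ of $j\varepsilon k$ for every $j$. Let $p(\vartheta)$ be the probability of predicting class 1 conditional on this event, and put $h=p(1-p)$. Then
$$\mathrm{CIS}_m=\frac{2\varepsilon k}m\sum_{l\le M'}h(\vartheta_l)+O(n^{-10}). \tag{A.9}$$

*Step 2: Complex approximation of $h$.* Let $\tilde v_i$ be the value of $\bar v$ at the $i$th point in the pieces, in order of distance. On the conditioning event, monotonicity gives
$$\sum_i(\tilde v_i-v_i)^2\le C\varepsilon kv_1^2\le C\varepsilon.$$
Let $\mathbb E_0$ denote conditional expectation at $\vartheta=0$, under which the $y_i$ are independent fair signs. Then
$$p(\vartheta)=\mathbb E_0\Big[\mathbb 1\{Z\ge0\}\prod_i(1+\vartheta\tilde v_iy_i)\Big]$$
is a polynomial. For complex $|\vartheta|\le2R$, the product equals
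$$\exp\{\vartheta Z-\vartheta^2/2+\vartheta Z'+O(L^{-2})\},\qquad Z'=\sum_i(\tilde v_i-v_i)y_i.$$
Given the features, $Z'$ is sub-Gaussian with variance parameter $C\varepsilon$.

If $\operatorname{Re}\vartheta\le0$, then $|e^{\vartheta Z}|\le1$ on $\{Z\ge0\}$. It follows that
$$e^{\vartheta^2/2}p(\vartheta)=\mathbb E_0[\mathbb 1\{Z\ge0\}e^{\vartheta Z}]+O(L^{-2})=e^{\vartheta^2/2}\Phi(\vartheta)+O(L^{-2}),$$
where $\Phi$ is the standard normal distribution function. For the last equality, truncate at $Z=L$ and integrate by parts. The Berry–Esseen error is $O(v_1)$, and the truncated integrand has variation $O(L^5)$. If $\operatorname{Re}\vartheta\ge0$, the same argument applies to $1-p$.

Set $H=\Phi(1-\Phi)$ and $E(\vartheta)=|e^{-\vartheta^2/2}|+|e^{-\vartheta^2}|$. The normal integral also gives $\min(|\Phi|,|1-\Phi|)\le|e^{-\vartheta^2/2}|$. Thus
$$|h-H|\le CL^{-2}E\quad\text{on }|\vartheta|\le2R,\qquad|H|+|H'|\le CE\quad\text{on }\mathbb C. \tag{A.10}$$

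*Step 3: Two separated priors.* Choose a positive $\kappa\in(2/R)\mathbb Z$ with $b\kappa^2=\log M+K_0+o(1)$, where $K_0$ is a large constant. Put $\vartheta(t)=R\sin(t/R)$. Under the prior $\Pi_\pm$, let $\vartheta_l=\vartheta(t_l)$, where the $t_l$ are independent with density $(1\pm\cos\kappa t)/(2\pi R)$ on $[-\pi R,\pi R]$.

Consider
$$I=\int_{-\pi R}^{\pi R}h\{\vartheta(t)\}e^{i\kappa t}\,dt.$$
By periodicity, we may move the contour to $\operatorname{Im}t=\kappa/2$. On that line,
$$E\{\vartheta(t)\}\,|e^{i\kappa t}|\le Ce^{-\kappa^2/4}\exp\{-c\operatorname{dist}(\operatorname{Re}t,\pi R\mathbb Z)^2\}.$$
By (A.10), replacing $h$ with $H$ costs $O(L^{-2}e^{-\kappa^2/4})$. The new integrand has period $\pi R$. We have $\vartheta(t)=t+O(L^{-5})$ for $|\operatorname{Re}t|\le L$, and the rest of a period is negligible. Therefore
$$I=2\int_{\mathbb R}H(t)e^{i\kappa t}\,dt+O(L^{-2}e^{-\kappa^2/4}).$$

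For independent standard normal variables, $H(t)=\mathbb P(Z_1\le t<Z_2)$. Their sum and difference are independent, so
$$\int_{\mathbb R}H(t)e^{i\kappa t}\,dt=\frac{e^{-\kappa^2/4}}\kappa\,\mathbb E\sin\frac{\kappa|Z_1|}{\sqrt2}=\sqrt{\frac2\pi}\,\frac{e^{-\kappa^2/2}}\kappa\int_0^{\kappa/\sqrt2}e^{u^2/2}\,du\ge\frac{c\,e^{-\kappa^2/4}}{1+\kappa^2}.$$
Hence $\operatorname{Re}I\ge c\rho/L$. By (A.9), the two prior means of $\mathrm{CIS}_m$ differ by at least $c\varepsilon L^{-5}\rho$. Each prior standard deviation is at most $C\varepsilon M^{-1/2}$.

*Step 4: Indistinguishability.* Condition on the $n$ observed features. In each cell, let $\tilde v_i$ now denote the values of $\bar v$ at the observed points in pieces. Since $\sum_j\varepsilon k\bar v_j^2\le1$, Bernstein's inequality shows that, with probability $1-o(1)$, every cell satisfies $\sum_i\tilde v_i^2\le(1+1/L)/b$.

The labels of these points have likelihood $q_\vartheta(y)=\prod_i\{(1+\vartheta\tilde v_iy_i)/2\}$. Let $Q_0$ and $\Delta$ be the averages over a period of $q_{\vartheta(t)}$ and $e^{i\kappa t}q_{\vartheta(t)}$, respectively. The mixture under $\Pi_\pm$ is $Q_0\pm\operatorname{Re}\Delta$.

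Move the contour defining $\Delta$ to $\operatorname{Im}t=b\kappa$. For real $t$, write $\vartheta=\vartheta(t)$ and $\vartheta'=\vartheta(t+ib\kappa)$, so that $|\vartheta'-\vartheta|\le b\kappa\cosh(b\kappa/R)$. The Cauchy–Schwarz inequality gives
$$\sum_y\frac{|\Delta|^2}{Q_0}\le e^{-2b\kappa^2}\sup_t\sum_y\frac{|q_{\vartheta'}|^2}{q_\vartheta}=e^{-2b\kappa^2}\sup_t\prod_i\Big(1+\frac{|\vartheta'-\vartheta|^2\tilde v_i^2}{1-\vartheta^2\tilde v_i^2}\Big)\le Ce^{-b\kappa^2}.$$
This is at most $Ce^{-K_0}/M$. The cells are conditionally independent and $M'\le CM$. For large $K_0$, tensorization of the chi-squared divergence shows that the two mixture laws of the data are within total variation $1/4$.

*Step 5: Conclusion.* Suppose $L^{-5}\rho\ge K_1M^{-1/2}$ for a large constant $K_1$. By Chebyshev's inequality, the two priors put probability at least $0.9$ on intervals of CIS values separated by $c\varepsilon L^{-5}\rho$. Step 4 then implies that every estimator errs by half this amount with probability bounded away from zero, under one of the priors. Hence $\mathcal E(\mathcal P_0)\ge\rho/\Lambda$.

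Otherwise, it suffices to prove $\mathcal E(\mathcal P_0)\ge cM^{-1/2}$. Take $\eta$ constant. By the Berry–Esseen theorem, $\mathrm{CIS}_m$ changes by at least $c$ as $\eta$ moves from $1/2$ to $1/2+k^{-1/2}$. Divide this interval into $\lceil4\sqrt M\rceil$ equal parts. Across one of them, CIS changes by at least $cM^{-1/2}$, while the Kullback–Leibler divergence between the two samples is at most $1/4$. Le Cam's two-point bound completes the proof. ∎

### A.VII Proofs of Corollaries 1 and 2

For SNN, $M\asymp n^{d/(d+4)}$. If $d\le2$, then $k^{-1/2}\le CM^{-1/2}\le C\rho$. Theorems 2 and 3 therefore give the stated rate in every dimension. For $k$NN, apply Theorems 1 and 3 with $k_0=k$ and $\ell=O(L)$.

The flat-top weights are regular, with $\ell=O(L)$ and $k/k_0\le L$, so Theorems 1 and 3 apply to them as well.

Under (A1)–(A4), Samworth (2012) and Sun et al. (2016, Theorem 1) give, respectively,
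$$\mathrm{Regret}\sim B_1\sum_iw_i^2+B_2\Big(n^{-2/d}\sum_i\alpha_iw_i\Big)^2,\qquad\mathrm{CIS}_n\sim B_3\Big(\sum_iw_i^2\Big)^{1/2}.$$
Here $B_1,B_3>0$ and $B_2\ge0$ depend only on $P$. The expansions hold uniformly over a class of weights that contains, for large $n$, all regular weights with $k\asymp n^{4/(d+4)}$. Flattening and rounding change both $\sum_iw_i^2$ and $\sum_i\alpha_iw_i$ by a factor $1+O(1/L)$. Hence both ratios tend to one. ∎

## References

Barbour, A. D. and Hall, P. (1984). On the Rate of Poisson Convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, **95**, 473–480.

Chakraborty, A., Luo, Y., and Barber, R. F. (2026). Stability and Accuracy Trade-offs in Statistical Estimation. arXiv:2601.11701.

Davies, E. B. (1987). Explicit Constants for Gaussian Upper Bounds on Heat Kernels. *American Journal of Mathematics*, **109**, 319–333.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin Inequality for the Concentration Function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **5**, 210–216.

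Fuchs, M., Hornung, R., De Bin, R., and Boulesteix, A.-L. (2013). A U-statistic Estimator for the Variance of Resampling-based Error Estimators. arXiv:1310.8203.

Good, I. J. and Toulmin, G. H. (1956). The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased. *Biometrika*, **43**, 45–63.

Hopkins, M., Impagliazzo, R., and Ye, C. (2025). Approximate Replicability in Learning. arXiv:2510.20200.

Kim, B. and Barber, R. F. (2021). Black-box Tests for Algorithmic Stability. arXiv:2111.15546.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal Prediction of the Number of Unseen Species. *Proceedings of the National Academy of Sciences*, **113**, 13283–13288.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens. arXiv:1902.05616.

Qiao, X., Duan, J., and Cheng, G. (2019). Rates of Convergence for Large-scale Nearest Neighbor Classification. arXiv:1909.01464.

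Rogers, W. H. and Wagner, T. J. (1978). A Finite Sample Distribution-free Performance Bound for Local Discrimination Rules. *Annals of Statistics*, **6**, 506–514.

Ryu, J. J. and Kim, Y.-H. (2022). Minimax Optimal Algorithms with Fixed-$k$-Nearest Neighbors. arXiv:2202.02464.

Samworth, R. J. (2012). Optimal Weighted Nearest Neighbour Classifiers. *Annals of Statistics*, **40**, 2733–2763.

Stone, C. J. (1977). Consistent Nonparametric Regression. *Annals of Statistics*, **5**, 595–645.

Sun, W., Qiao, X., and Cheng, G. (2016). Stabilized Nearest Neighbor Classifier and Its Statistical Properties. *Journal of the American Statistical Association*, **111**, 1254–1265. arXiv:1405.6642.

Xing, Y., Song, Q., and Cheng, G. (2019). Benefit of Interpolation in Nearest Neighbor Algorithms. arXiv:1909.11720.
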